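\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1}} (Restated)\textbf{.} \itshape}{\par\medskip}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\veps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\miss}{\operatorname{miss}}

\title{Contrastive learning, mutual information, and embedding dimension}
\author{Claude}
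\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning embeds two views of a datum in $\RR^m$ and trains their inner product to recognize matched pairs. General guarantees for such embeddings ask for a dimension that can be exponential in the mutual information $I$ between the views. We show that a dimension linear in $I$ is sufficient, and in the worst case necessary. Consider the softmax (InfoNCE) loss with one encoder normalized and a ridge penalty on the other. For every data distribution, every local minimizer reproduces the ideal multi-view predictor of every bounded label, by softmax averaging, to mean squared error $4I/(m-2)$. No hidden variable or realizability assumption is needed. The rate is optimal among all embeddings whose loss is no worse than that of a constant. For the unpenalized CLIP loss at temperature $\tau$, every local minimizer retrieves correctly labeled neighbors when $1/m\ll\tau\ll1/I$, and neither condition can be dropped.
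\end{abstract}

\section{Introduction}

Contrastive learning is a standard way to learn from unlabeled pairs, such as an image and its caption or two distortions of one image \citep{oord,simclr,clip}. Encoders $\eta$ and $\psi$ map the two views $X$ and $Z$ into $\RR^m$. They are trained so that the score $\eta(x)^\top\psi(z)$ picks the true partner of $X$ out of a set of random candidates. The dimension $m$ is typically a few hundred, and training is by local search. There is little reason to expect such a model to describe the joint distribution of the views accurately, and yet it is useful for many downstream tasks.

\citet{TKH} explained this usefulness through \emph{multi-view redundancy}. If each view predicts a label almost as well as both together, then the density ratio $g^\star=p_{X,Z}/(p_Xp_Z)$ yields a nearly Bayes optimal predictor, and $g^\star$ is what contrastive learning estimates. Their guarantees for $m$-dimensional encoders require that $g^\star$ be well approximated. They constructed such approximations from a hidden variable, with a bound on the dimension that is at least exponential in the mutual information $I=I(X;Z)$. They observed that this does not show that the minimizers of the loss in a given dimension are useful, and they asked for a general theory that separates the effect of the dimension from the effect of imperfect optimization.

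This work gives such a theory for the softmax loss used in practice. The model does not have to approximate $g^\star$. Whatever the distribution, the downstream price of working in dimension $m$ is at most of order $I/m$, and this holds at every local minimum.

\subsection{Overview of results}

Given trained encoders and a label $Y\in[-1,1]$, we predict by averaging the labels of other data points with softmax weights. With unlimited negative examples, the predictor is
\[
 \hat\mu(x)\ =\ \frac{\EE[\,e^{\eta(x)^\top\psi(Z)}\,Y\,]}{\EE[\,e^{\eta(x)^\top\psi(Z)}\,]}.
\]
This is a population version of the weighted nearest neighbor rule often used to evaluate contrastive models \citep{wu}. It is also the limit of linear functions of the landmark features of \citet{TKH}, once these are normalized.

In Section~\ref{sec:direct} we constrain $\|\psi\|\le1$ and add the penalty $\frac1{2m}\EE\|\eta(X)\|^2$ to the loss. This objective has no tuning parameter. Let $\veps_X$ and $\veps_Z$ be the increases in Bayes squared error caused by seeing only $X$ or only $Z$.

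\begin{restated}{thm:main}
For every distribution, every $m\ge3$, and every local minimizer $(\eta,\psi)$, all labels $Y\in[-1,1]$ satisfy
\[
 \sqrt{\EE\big[(\hat\mu(X)-\EE[Y\mid X,Z])^2\big]}\ \le\ \sqrt{\veps_X}+\sqrt{\veps_Z}+\sqrt{\frac{4I}{m-2}} .
\]
\end{restated}

The first two terms are those obtained by \citet{TKH} from the exact density ratio. The third is the whole cost of finite dimension and non-convexity. Mutual information thus enters as a cost: good views are redundant about the label and share little else. This agrees with the ``InfoMin'' principle of \citet{tian}. We also show that no other regularizer or optimizer gives a better rate.

\begin{restated}{thm:lower}
For every $m$ and every $I_0\ge1$, there is a distribution with $I\le I_0$ on which each pair of $m$-dimensional encoders either has larger contrastive loss than a constant score, or has error $\Omega(\min\{1,I_0/m\})$ on some label for which $\veps_X$ and $\veps_Z$ are a small fraction of that error.
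\end{restated}

Section~\ref{sec:temperature} treats the loss of CLIP and SimCLR, in which both encoders have unit norm, the score is divided by a temperature $\tau$, and there is no penalty.

\begin{restated}{thm:clip}
At every local minimizer, and for every labeling with any number of classes, the probability that a point and its retrieved neighbor have different labels exceeds the same probability for a true pair by at most
\[
 \tau I+\frac{1+1.2/\tau}{m-1}.
\]
\end{restated}

The bound is small when $1/m\ll\tau\ll1/I$, and we give examples of failure beyond each end of this range. Finally, Section~\ref{sec:error} covers encoders that are not local minimizers. There the term $4I/(m-2)$ becomes $O(\veps_{\opt}+I/m)$, where $\veps_{\opt}$ is the suboptimality relative to the best encoders \emph{of the same dimension}.

\subsection{Related work}

The closest work is that of \citet{TKH}, from which we take the setting, the target predictor, the landmark idea, and two examples. \citet{oko} bound the downstream error of CLIP, including that of a softmax-averaging predictor, by its excess loss over \emph{all} score functions. In a fixed dimension that excess loss need not be small (Proposition~\ref{prop:excess}). \citet{mehta} estimate the same target predictor by kernel methods under spectral conditions. \citet{saunshi21} compare a softmax language model with the best model having the same word embeddings, but only for tasks in the span of those embeddings. \citet{whiteley} interprets the InfoNCE loss as a cross-entropy for softmax retrieval.

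Finite-dimensional minimizers are well understood for the quadratic spectral loss, where they span leading eigenfunctions \citep{haochen,johnson}. Those results concern linear probes, which need one dimension for each well-separated cluster, and there can be $e^I$ such clusters. Other analyses of contrastive losses assume latent classes, clusters, or a generative model \citep{arora,zimmermann,parulekar}. \citet{bangachev} show that retrieval embeddings with nearly optimal margin exist in low dimension; that result is about existence and depends on the margin.

Our proofs use two known ideas. The first is the potential argument behind weak regularity lemmas \citep{frieze,trevisan}, which \citet{blasiok} used to show that loss minimizers are multicalibrated for most model sizes. The second is to sum the second-order optimality condition over all coordinate directions, as \citet{mei} did for rank-constrained semidefinite programs. There the objective is linear in the Gram matrix and the conclusion concerns its value. Here the loss is curved, its curvature is paid for by mutual information, and the conclusion concerns labels that the objective never sees. The volume estimate in our lower bound is a relative of an inequality of \citet{milman}.

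\section{Contrastive learning with the softmax loss}

\subsection{Data and notation}

The views $X$ and $Z$ take values in standard Borel spaces $\Xcal$ and $\Zcal$, and a \emph{label} is any random variable $Y\in[-1,1]$ jointly distributed with them. Logarithms are natural, and $I=I(X;Z)$. For comparison with earlier bounds, let $G=\EE[g^\star(X,\tilde Z)^2]$ with $(X,\tilde Z)\sim p_X\otimes p_Z$. Jensen's inequality gives $G\ge e^I$. All encoders and scores are measurable and bounded. Local minimizers are taken with respect to the uniform norm.

\subsection{Contrastive learning problem}

Fix a batch size $N\ge2$. Put $Z_1=Z$, and let the negatives $Z_2,\dots,Z_N$ be i.i.d.\ from $p_Z$ and independent of $(X,Z)$. The InfoNCE loss of a score $f\colon\Xcal\times\Zcal\to\RR$, and its large-batch limit, are
\[
 L_N(f)=\EE\Big[\log\Big(\frac1N\sum_{j=1}^Ne^{f(X,Z_j)}\Big)-f(X,Z)\Big],\qquad
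 L_\infty(f)=\EE\Big[\log\int e^{f(X,z)}p_Z(dz)-f(X,Z)\Big].
\]
Constant scores have loss zero. We use the standard fact that every score satisfies
\begin{equation}\label{eq:mi}
 -L_N(f)\ \le\ I\qquad(2\le N\le\infty);
\end{equation}
see \citet{oord} and \citet{poole}. For $N=\infty$ this is the Donsker--Varadhan inequality.

A score defines a \emph{retrieved view} $\hat Z$. For finite $N$, it equals $Z_j$ with probability $\pi_j=e^{f(X,Z_j)}/\sum_{l}e^{f(X,Z_l)}$. For $N=\infty$, it is drawn from the law proportional to $e^{f(X,z)}p_Z(dz)$.

\subsection{Redundancy}

For $W\in\{X,Z\}$, let $\veps_W=\EE[(\EE[Y\mid W]-\EE[Y\mid X,Z])^2]$. With $b(z)=\EE[Y\mid Z=z]$, define
\[
 \mu(x)=\EE[b(Z)\mid X=x],\qquad \hat\mu(x)=\EE[b(\hat Z)\mid X=x].
\]
Lemma~1 of \citet{TKH} states that $\EE[(\mu(X)-\EE[Y\mid X,Z])^2]\le(\sqrt{\veps_X}+\sqrt{\veps_Z})^2$. We therefore measure a score by how well $\hat\mu$ reproduces $\mu$ for the worst label:
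\[
 R(f)\ :=\ \sup_{b\colon\Zcal\to[-1,1]}\ \EE\Big[\big(\EE[b(Z)-b(\hat Z)\mid X]\big)^2\Big].
\]
By the triangle inequality, every label satisfies
\begin{equation}\label{eq:triangle}
 \sqrt{\EE[(\hat\mu(X)-\EE[Y\mid X,Z])^2]}\ \le\ \sqrt{\veps_X}+\sqrt{\veps_Z}+\sqrt{R(f)} .
\end{equation}
For $N=\infty$, $\hat\mu$ is the predictor from the introduction. For finite $N$ the batch contains the true partner of $X$, which is unavailable at test time. Section~\ref{sec:landmarks} removes it.

\section{Direct embeddings without hidden variable structure}\label{sec:direct}

Why should a low-dimensional score have small $R(f)$? Suppose that it leaves a residual $r=\mu-\hat\mu$ on some label. Appending the coordinate $r(x)$ to $\eta$ and $b(z)$ to $\psi$ lowers the loss by at least $\frac12\EE[r(X)^2]$ (Lemma~\ref{lem:basic}). By \eqref{eq:mi}, the loss can fall by at most $I$ in total. So if $f_m$ is a global minimizer in dimension $m$, then
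\begin{equation}\label{eq:telescope}
 \sum_{m\ge1}R(f_m)\ \le\ 2I .
\end{equation}
This familiar argument says nothing about a prescribed dimension or about local minimizers. For those, the new feature has to fit among the coordinates already in use. We show that it always fits when the norms of the encoders are controlled.

\subsection{Direct embedding error}

Consider minimizing, over $\eta\colon\Xcal\to\RR^m$ and $\psi\colon\Zcal\to\RR^m$,
\begin{equation}\label{eq:objective}
 F(\eta,\psi)\ :=\ L_N(\eta^\top\psi)+\frac1{2m}\EE\|\eta(X)\|^2
 \qquad\text{subject to }\|\psi(z)\|\le1\text{ for all }z,
\end{equation}
where $\eta^\top\psi$ denotes the score $(x,z)\mapsto\eta(x)^\top\psi(z)$.

\begin{theorem}\label{thm:main}
Let $m\ge3$ and $2\le N\le\infty$. Every local minimizer of \eqref{eq:objective} satisfies
\[
 R(\eta^\top\psi)\ \le\ \frac{4I}{m-2}.
\]
The same holds if the constraint is $\|\psi(z)\|=1$.
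\end{theorem}

All proofs appear in the appendix. The proof of Theorem~\ref{thm:main} uses only first- and second-order optimality conditions, and it has a version for a restricted encoder.

\begin{proposition}\label{prop:head}
In the setting of Theorem~\ref{thm:main}, restrict the coordinates of $\eta$ to a linear space $\Hcal$ of bounded functions. At every local minimizer, for every label and every $h\in\Hcal$,
\[
 \big(\EE[h(X)(\mu(X)-\hat\mu(X))]\big)^2\ \le\ \frac{4I}{m-2}\,\EE[h(X)^2].
\]
\end{proposition}

For example, let $\psi$ be a lookup table and let $\eta$ be a network with a linear last layer. The proof moves only that layer and the table, so it applies at every local minimum in weight space. It says that adding a linear probe of the penultimate layer to $\hat\mu$ cannot reduce the squared distance to $\mu$ by more than $4I/(m-2)$.

\subsection{Landmark features}\label{sec:landmarks}

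We now turn the encoders into a linear predictor with finitely many features. Let $N<\infty$, and draw i.i.d.\ copies $(Z_{ij},Y_{ij})$ of $(Z,Y)$ for $1\le i\le k$ and $2\le j\le N$, independently of the test point. Define
\[
 \varphi(x)_{ij}=\frac{e^{f(x,Z_{ij})}}{\sum_{l=2}^Ne^{f(x,Z_{il})}},\qquad w_{ij}=\frac{Y_{ij}}k .
\]

\begin{proposition}\label{prop:landmarks}
For every score $f$ and every label, in expectation over $X$ and the landmarks,
\[
 \EE[(w^\top\varphi(X)-\hat\mu(X))^2]\ \le\ \frac1k+4\min\Big\{\frac GN,\ \frac{I+\log2}{\log N}\Big\}.
\]
\end{proposition}

Together with \eqref{eq:triangle} and Theorem~\ref{thm:main}, this gives excess squared error $O(\veps_X+\veps_Z+\epsilon)$ with dimension $m=O(1+I/\epsilon)$, batch size $N=O(G/\epsilon)$, and $k=O(1/\epsilon)$.

The number of landmark features is still exponential in $I$, and this is unavoidable for linear prediction of all labels. If $X=Z$ is uniform on $K=e^I$ points, then any $d$ features leave average squared error at least $1-d/K$ on random sign labels. The exponential saving is in the dimension that has to be learned.

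\subsection{Examples}

\paragraph{Topic model.} Suppose that $Z$ is one token of a document generated from $K$ topics, and $X$ consists of other tokens. The topic of $Z$ makes the views conditionally independent, so $I\le\log K$ and $R\le4\log K/(m-2)$. This holds for any topics and any prior. For disjoint topics and a sparse Dirichlet prior, the bound of \citet{TKH} is $O(K^2/m)$, and their exact construction has dimension $K$.

\paragraph{Gaussian model.} Let $H\sim\mathcal N(0,\sigma^2\Id_d)$, and let $X$ and $Z$ be conditionally independent with law $\mathcal N(H,\Id_d)$. Then $I=\frac d2\log\frac{(1+\sigma^2)^2}{1+2\sigma^2}$, so $R\le2d\log(1+\sigma^2)/(m-2)$. The construction of \citet{TKH}, given for $d=1$, requires $\sigma^2<1/2$, and its bound grows exponentially when applied to $d$ coordinates.

\paragraph{Language models.} Let $Z$ be the token following a context $X$, in a vocabulary of size $V$. Up to a constant, $L_\infty$ is the cross-entropy of a softmax head of width $m$ with bias $\log p_Z$. Such a head cannot represent all conditional distributions, a fact known as the softmax bottleneck \citep{yang}. Nevertheless, every local minimizer of \eqref{eq:objective} matches each $[-1,1]$-valued statistic of the next token to mean squared error $4\log V/(m-2)$. For $V=2^{17}$ and $m=4096$, this is less than $0.012$.

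\subsection{A matching lower bound}

The next result places no restriction on the norms of the encoders or on how they are found.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $N=\infty$, $m\ge1$, $I_0\ge1$, and $0<\gamma\le1/4$. There are a finitely supported distribution of $(X,Z)$ with $I\le I_0$ and a number
\[
 p\ \ge\ \min\Big\{1,\ \frac{c\,I_0}{m\log(1/\gamma)}\Big\}
\]
such that, for all $\RR^m$-valued $\eta,\psi$ with $L_\infty(\eta^\top\psi)\le0$, some label $Y\in\{-1,1\}$ has
\[
 \veps_Z=0,\qquad\veps_X\le4\gamma p,\qquad\EE[(\hat\mu(X)-\mu(X))^2]\ge p/32 .
\]
\end{theorem}

On finite spaces \eqref{eq:objective} has minimizers, and the proof of Theorem~\ref{thm:main} shows that all local minimizers have nonpositive loss. Hence, for $N=\infty$, the worst value of $R$ at a local minimizer, over distributions with $I\le I_0$, is $\Theta(\min\{1,I_0/m\})$.

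\section{Normalized embeddings and temperature}\label{sec:temperature}

In practice, both encoders usually take values in the unit sphere of $\RR^m$, and the score is $f=\eta^\top\psi/\tau$ for a temperature $\tau>0$. CLIP minimizes $L_N^{\sym}(f)$, the average of $L_N(f)$ and the same loss with the views exchanged. SimCLR with independent negatives is the \emph{tied} case, in which $\Xcal=\Zcal$ and $\eta=\psi$.

Define the \emph{retrieved pair} $(\hat X,\hat Z)$ by a fair coin: either keep $X$ and retrieve a partner for it, or keep $Z$ and retrieve a partner for it. For finite $N$, let $\miss$ be the event that the retrieved partner is one of the negatives. A \emph{labeling} $c$ assigns one of finitely many classes to each point of $\Xcal$ and each point of $\Zcal$. In the tied case it must be the same function on both views.

\begin{theorem}\label{thm:clip}
Let $m\ge2$ and $2\le N\le\infty$, and let $(\eta,\psi)$ be a local minimizer of $L_N^{\sym}(\eta^\top\psi/\tau)$ over unit-norm encoders, tied or untied. Every labeling $c$ satisfies
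\begin{equation}\label{eq:clip1}
 \Pr[c(\hat X)\ne c(\hat Z)]\ \le\ \Pr[c(X)\ne c(Z)]+\tau I+\frac{1+1.2/\tau}{m-1}.
\end{equation}
If $N<\infty$ and $q=\Pr[\miss]$, then also
\begin{equation}\label{eq:clip2}
 \Pr[c(\hat X)\ne c(\hat Z)\mid\miss]\ \le\ \Pr[c(X)\ne c(Z)\mid\miss]+\tau\log\frac Nq+\frac{1+5/\tau}{m-1}.
\end{equation}
If the loss is also stationary in $\tau$, then the terms $\tau I$ and $\tau\log(N/q)$ may be deleted.
\end{theorem}

For $m=1024$ and $\tau=0.01$, the last term of \eqref{eq:clip1} is less than $0.12$. Inequality \eqref{eq:clip2} is meant for the regime $I\gg\log N$, where the model may usually retrieve the true partner. It says that even the wrong partners it retrieves carry the right label about as often as the true partners they displace.

The proof only adds a small multiple of a function of the label to one coordinate and renormalizes. The theorem therefore holds for any class of encoders closed under this operation. Also, $I$ may be replaced by $-L_N^{\sym}(f)$, which is always finite. This matters when augmentations of different inputs do not overlap and the encoder class has to be taken into account \citep{saunshi22}.

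Both ends of the range $1/m\ll\tau\ll1/I$ are needed.

\begin{proposition}\label{prop:window}
Let $N=\infty$, and let the encoders be untied.
\begin{itemize}
\item[(a)] If $m\ge2$ and $\tau<1/(2m)$, there are a distribution with $I\le\log4$, a binary labeling with $c(X)=c(Z)$, and a local minimizer at which $\Pr[c(\hat X)\ne c(\hat Z)]=1/2$.
\item[(b)] If $\tau\le1$ and $I_0\ge1$, there are a distribution with $I\le I_0$ and a labeling with $c(X)=c(Z)$ such that all unit-norm encoders, in any dimension, have $\Pr[c(\hat X)\ne c(\hat Z)]\ge\frac12\min\{1,\tau I_0/10\}$.
\end{itemize}
\end{proposition}

\section{Error analysis}\label{sec:error}

Encoders trained on finite data, for finite time, or within a restricted class need not be local minimizers of \eqref{eq:objective}. We measure all three effects by
\[
 \veps_{\opt}\ :=\ F(\eta,\psi)-\inf F,
\]
where the infimum is over feasible encoders of the same dimension $m$.

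\begin{theorem}\label{thm:error}
Let $m\ge5$ and $2\le N\le\infty$. Every pair $(\eta,\psi)$ that is feasible for \eqref{eq:objective} satisfies
\[
 R(\eta^\top\psi)\ \le\ 10\,\veps_{\opt}+\frac{24I}m .
\]
\end{theorem}

The first term depends only on training, and the second only on the dimension and the distribution. No such bound follows from the excess loss over all scores, which for $N=\infty$ is $L_\infty(f)+I$.

\begin{proposition}\label{prop:excess}
For every $m$ and $\delta>0$, there is a distribution with $I=\log4$ and $g^\star\le4$, whose views share a uniform bit, on which every local minimizer of \eqref{eq:objective} with $N=\infty$ has $L_\infty(\eta^\top\psi)+I\ge\log2-\delta$.
\end{proposition}

On this distribution the encoders miss about half of the mutual information, and yet $R\le6/(m-2)$ for $m\ge3$.

Our results concern population losses, and they do not bound the number of unlabeled examples needed to make $\veps_{\opt}$ small. They also do not cover the direct loss of \citet{TKH}, in which the inner product models $g^\star$ itself and is probed linearly; by Section~\ref{sec:landmarks}, the rate $I/m$ is impossible for such a probe. Finally, \eqref{eq:telescope} shows that unregularized global minimizers are accurate in most dimensions. Whether they are accurate in every dimension $m\gg I$ remains open.

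\begin{thebibliography}{99}\small
\bibitem[Arora et~al.(2019)]{arora} S.~Arora, H.~Khandeparkar, M.~Khodak, O.~Plevrakis, and N.~Saunshi. A theoretical analysis of contrastive unsupervised representation learning. \emph{ICML}, 2019.
\bibitem[Bangachev et~al.(2026)]{bangachev} K.~Bangachev, G.~Bresler, J.~Kogan, and Y.~Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
\bibitem[B{\l}asiok et~al.(2024)]{blasiok} J.~B{\l}asiok, P.~Gopalan, L.~Hu, A.~T. Kalai, and P.~Nakkiran. Loss minimization yields multicalibration for large neural networks. \emph{ITCS}, 2024.
\bibitem[Chen et~al.(2020)]{simclr} T.~Chen, S.~Kornblith, M.~Norouzi, and G.~Hinton. A simple framework for contrastive learning of visual representations. \emph{ICML}, 2020.
\bibitem[Frieze and Kannan(1999)]{frieze} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.
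\bibitem[HaoChen et~al.(2021)]{haochen} J.~Z. HaoChen, C.~Wei, A.~Gaidon, and T.~Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}, 2021.
\bibitem[Johnson et~al.(2023)]{johnson} D.~D. Johnson, A.~El~Hanchi, and C.~J. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. \emph{ICLR}, 2023.
\bibitem[Mehta and Harchaoui(2025)]{mehta} R.~Mehta and Z.~Harchaoui. A generalization theory for zero-shot prediction. arXiv:2507.09128, 2025.
\bibitem[Mei et~al.(2017)]{mei} S.~Mei, T.~Misiakiewicz, A.~Montanari, and R.~I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. \emph{COLT}, 2017.
\bibitem[Milman and Pajor(2000)]{milman} V.~D. Milman and A.~Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. \emph{Advances in Mathematics}, 152, 2000.
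\bibitem[Oko et~al.(2025)]{oko} K.~Oko, L.~Lin, Y.~Cai, and S.~Mei. A statistical theory of contrastive pre-training and multimodal generative AI. arXiv:2501.04641, 2025.
\bibitem[Parulekar et~al.(2023)]{parulekar} A.~Parulekar, L.~Collins, K.~Shanmugam, A.~Mokhtari, and S.~Shakkottai. InfoNCE loss provably learns cluster-preserving representations. \emph{COLT}, 2023.
\bibitem[Poole et~al.(2019)]{poole} B.~Poole, S.~Ozair, A.~van~den Oord, A.~Alemi, and G.~Tucker. On variational bounds of mutual information. \emph{ICML}, 2019.
\bibitem[Radford et~al.(2021)]{clip} A.~Radford et~al. Learning transferable visual models from natural language supervision. \emph{ICML}, 2021.
\bibitem[Saunshi et~al.(2021)]{saunshi21} N.~Saunshi, S.~Malladi, and S.~Arora. A mathematical exploration of why language models help solve downstream tasks. \emph{ICLR}, 2021.
\bibitem[Saunshi et~al.(2022)]{saunshi22} N.~Saunshi et~al. Understanding contrastive learning requires incorporating inductive biases. \emph{ICML}, 2022.
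\bibitem[Tian et~al.(2020)]{tian} Y.~Tian, C.~Sun, B.~Poole, D.~Krishnan, C.~Schmid, and P.~Isola. What makes for good views for contrastive learning? \emph{NeurIPS}, 2020.
\bibitem[Tosh et~al.(2020)]{TKH} C.~Tosh, A.~Krishnamurthy, and D.~Hsu. Contrastive learning, multi-view redundancy, and linear models. arXiv:2008.10150, 2020.
\bibitem[Trevisan et~al.(2009)]{trevisan} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.
\bibitem[van~den Oord et~al.(2018)]{oord} A.~van~den Oord, Y.~Li, and O.~Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
\bibitem[Whiteley(2026)]{whiteley} N.~Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.
\bibitem[Wu et~al.(2018)]{wu} Z.~Wu, Y.~Xiong, S.~X. Yu, and D.~Lin. Unsupervised feature learning via non-parametric instance discrimination. \emph{CVPR}, 2018.
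\bibitem[Yang et~al.(2018)]{yang} Z.~Yang, Z.~Dai, R.~Salakhutdinov, and W.~W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. \emph{ICLR}, 2018.
\bibitem[Zimmermann et~al.(2021)]{zimmermann} R.~S. Zimmermann, Y.~Sharma, S.~Schneider, M.~Bethge, and W.~Brendel. Contrastive learning inverts the data generating process. \emph{ICML}, 2021.
\end{thebibliography}

\appendix

\section{Omitted proofs}

\subsection{Basic properties of the loss}

Fix a score $f$, with retrieved view $\hat Z$. Let $\Bcal=(X,Z_1,\dots,Z_N)$ if $N<\infty$ and $\Bcal=(X,Z)$ if $N=\infty$. For bounded $h$, put
\[
 D(h)\ :=\ \EE[h(X,Z)-h(X,\hat Z)].
\]
We write $ab$ for the function $(x,z)\mapsto a(x)b(z)$, and $r_b(x)=\EE[b(Z)-b(\hat Z)\mid X=x]$. Thus $D(ab)=\EE[a(X)r_b(X)]$. Dots denote derivatives in $t$ at $t=0$, and $e_1,\dots,e_m$ is the standard basis.

\begin{lemma}\label{lem:basic}
\begin{itemize}
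\item[(i)] If $f_t$ is smooth in $t$, with $f_0=f$ and with its first two derivatives uniformly bounded near $t=0$, then at $t=0$
\[
 \frac d{dt}L_N(f_t)=-D(\dot f),\qquad\frac{d^2}{dt^2}L_N(f_t)=-D(\ddot f)+\EE\var(\dot f(X,\hat Z)\mid\Bcal).
\]
\item[(ii)] $D(f)\le-L_N(f)\le I$.
\item[(iii)] If $|b|\le1$, then $L_N(f+ab)\le L_N(f)-D(ab)+\frac12\EE[a(X)^2]$.
\item[(iv)] If $|b|\le1$, then $r_b$ is an average of functions $r_{b'}$ with $b'$ taking values in $\{-1,1\}$. In particular, the supremum defining $R(f)$ may be restricted to such $b'$.
\end{itemize}
\end{lemma}

\begin{proof}
The definition of $\hat Z$ gives
\[
 L_N(f+h)=L_N(f)-\EE[h(X,Z)]+\EE\log\EE[e^{h(X,\hat Z)}\mid\Bcal].
\]
For (i), take $h=f_t-f$ and differentiate under the expectations, which boundedness permits. For (ii), take $h=-f$. Jensen's inequality gives $0=L_N(0)\ge L_N(f)+D(f)$, and \eqref{eq:mi} gives the rest. For (iii), take $h=ab$ and apply Hoeffding's lemma conditionally on $\Bcal$. For (iv), write $b(z)=\EE_U[2\cdot\mathbf 1\{U\le b(z)\}-1]$ with $U$ uniform on $[-1,1]$, and use the linearity of $b\mapsto r_b$ and the convexity of the square.
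\end{proof}

Parts (i) and (ii) also hold for $L_N^{\sym}$, by averaging the two directions. In that case $(\hat X,\hat Z)$ replaces $(X,\hat Z)$, and $\Bcal$ consists of the coin, the true pair, and the negatives.

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:head}}

We prove Proposition~\ref{prop:head}. The theorem is the case where $\Hcal$ contains all bounded functions and $h=r_b$. By Lemma~\ref{lem:basic}(iv), we may assume that $b$ takes values in $\{-1,1\}$. Let $f=\eta^\top\psi$.

The first derivative of $F$ along $((1+t)\eta,\psi)$ vanishes, so
\begin{equation}\label{eq:first}
 \EE\|\eta(X)\|^2=mD(f).
\end{equation}
With Lemma~\ref{lem:basic}(ii), this also shows that $L_N(f)\le0$.

Let $u(z)=\psi(z)/\|\psi(z)\|$, with $u(z)=e_1$ if $\psi(z)=0$, and let $\Pi(z)=\Id-u(z)u(z)^\top$. Then $\Pi\psi=0$ and $\operatorname{tr}\Pi=m-1$. Fix $a\in\Hcal$. For each $1\le i\le m$, consider the curve
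\[
 \eta_t(x)=\eta(x)+t\,a(x)e_i,\qquad
 \psi_t(z)=\frac{\psi(z)+t\,b(z)\Pi(z)e_i}{\sqrt{1+t^2\|\Pi(z)e_i\|^2}} .
\]
We have $\|\psi_t\|^2=(\|\psi\|^2+t^2\|\Pi e_i\|^2)/(1+t^2\|\Pi e_i\|^2)$, so the curve respects both the ball constraint and the sphere constraint. The derivatives of the score $\eta_t^\top\psi_t$ are
\[
 \dot f_i=e_i^\top(a\psi+b\,\Pi\eta),\qquad\ddot f_i=(2ab-f)\,e_i^\top\Pi e_i .
\]
Since $\psi$ is orthogonal to $\Pi\eta$, summing over $i$ gives
\[
 \sum_i\dot f_i^2=a^2\|\psi\|^2+\|\Pi\eta\|^2\le a^2+\|\eta\|^2,\qquad\sum_i\ddot f_i=(m-1)(2ab-f).
\]
The first bound depends only on $x$. The second derivative of the penalty along each curve is $\EE[a^2]/m$.

The second derivative of $F$ along each curve is nonnegative. Add these $m$ inequalities, use Lemma~\ref{lem:basic}(i), and bound each variance by a second moment:
\[
 0\ \le\ -(m-1)\big(2D(ab)-D(f)\big)+2\EE[a^2]+\EE\|\eta\|^2 .
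\]
By \eqref{eq:first} and Lemma~\ref{lem:basic}(ii),
\[
 2(m-1)\EE[a\,r_b]-2\EE[a^2]\ \le\ (2m-1)D(f)\ \le\ (2m-1)I .
\]
If $\EE[h^2]=0$, there is nothing to prove. Otherwise take $a=\frac{(m-1)\EE[h\,r_b]}{2\EE[h^2]}\,h$. This gives
\[
 \frac{(\EE[h\,r_b])^2}{\EE[h^2]}\ \le\ \frac{4m-2}{(m-1)^2}\,I\ \le\ \frac{4I}{m-2}.\tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:landmarks}}

Given $X=x$, the prediction $w^\top\varphi(x)$ is the average of $k$ i.i.d.\ variables in $[-1,1]$, so its variance is at most $1/k$. Its mean is $\bar\mu(x)=\EE[T\mid X=x]$, where $T=\sum_{j\ge2}\pi_jb(Z_j)/(1-\pi_1)\in[-1,1]$. On the other hand, $\hat\mu(x)=\EE[\pi_1b(Z_1)+(1-\pi_1)T\mid X=x]$. Hence $|\hat\mu(x)-\bar\mu(x)|\le2\kappa(x)$, where $\kappa(x)=\EE[\pi_1\mid X=x]$. It remains to bound $\EE[\kappa(X)^2]$ in two ways.

Let $Q$ be the law under which $X,Z_1,\dots,Z_N$ are independent with their original marginals. By symmetry, $\EE_Q[\pi_1\mid X]=1/N$. By Cauchy--Schwarz and $\pi_1^2\le\pi_1$,
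\[
 \kappa(x)^2=\big(\EE_Q[g^\star(x,Z_1)\pi_1\mid X=x]\big)^2\le\frac1N\EE_Q[g^\star(x,Z_1)^2].
\]
So $\EE[\kappa^2]\le G/N$. Next, the Kullback--Leibler divergence of the true law of the batch from $Q$ is $I$. The Donsker--Varadhan inequality and the bound $N^{\pi_1}\le1+(N-1)\pi_1$ give
\[
 \EE[\pi_1]\log N\le I+\log\EE_Q[N^{\pi_1}]\le I+\log2 .
\]
Since $\EE[\kappa^2]\le\EE[\pi_1]$, the second bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We first show that a nonnegative low-rank matrix with zero diagonal has a row with many small entries. Write $[K]=\{1,\dots,K\}$.

\begin{lemma}\label{lem:cone}
Let $S\subseteq[K]$ with $|S|\ge3K/8$. Let $M\in\RR^{S\times[K]}$ have nonnegative entries, rank at most $d$, and $M_{xx}=0$ for $x\in S$. Put $\bar M_x=\frac1K\sum_zM_{xz}$. For each $0<\delta\le1$, some $x\in S$ satisfies
\[
 |\{z:M_{xz}\le\delta\bar M_x\}|\ \ge\ \frac K4\Big(\frac\delta{36}\Big)^d .
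\]
\end{lemma}

\begin{proof}
The case $M=0$ is trivial, and the claim weakens as $d$ grows. So assume that the rank is exactly $d\ge1$. Let $v_1,\dots,v_K$ be the columns, let $W$ be their span, and let $\bar v=(\bar M_x)_{x\in S}$ be their mean. Volumes are taken in $W$. Let $\Ccal$ be the cone of vectors in $W$ with nonnegative coordinates. A coordinate that vanishes at $\bar v$ vanishes on all of $W$, so $\bar v$ is interior to $\Ccal$.

For $v\in\Ccal$, define the compact convex set $[0,v]=\Ccal\cap(v-\Ccal)$, and let $U(v)=\vol([0,v])^{1/d}$. Then $U$ is positively homogeneous and $U(\bar v)>0$. Since $[0,v]+[0,v']\subseteq[0,v+v']$, the Brunn--Minkowski inequality shows that $U$ is concave. By homogeneity, a supergradient at $\bar v$ gives a linear functional $\ell$ with
\[
 \ell(\bar v)=1,\qquad U(v)\le\ell(v)U(\bar v)\quad\text{for all }v\in\Ccal .
\]
In particular, $\ell\ge0$ on $\Ccal$. Suppose that $\ell(v)=0$ for some nonzero $v\in\Ccal$. Then $U(\bar v+tv)\le U(\bar v)$ for all $t>0$. But $[0,\bar v+tv]$ contains $[0,\bar v]+sv$ for all $0\le s\le t$, so its volume is unbounded, a contradiction. Therefore $A=\{v\in\Ccal:\ell(v)\le1\}$ is a convex body.

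The set $A\cap(v-A)$ is empty unless $v\in2A$, and in that case it lies in $[0,v]$. Hence
\[
 \vol(A)^2=\int_W\vol(A\cap(v-A))\,dv\le\vol(2A)\,(2U(\bar v))^d,
\]
so $\vol(A)\le4^dU(\bar v)^d$.

The numbers $\ell(v_z)$ are nonnegative with mean $1$, so at most $K/8$ of them exceed $8$. Thus at least $K/4$ indices $z\in S$ have $\ell(v_z)\le8$. For each of these, the set $v_z+[0,\delta\bar v]$ lies in $9A$ and has volume $\delta^dU(\bar v)^d\ge(\delta/36)^d\vol(9A)$. So some point $y$ belongs to at least $(K/4)(\delta/36)^d$ of these sets. If the sets indexed by $x$ and $z$ both contain $y$, then $v_z\le y\le v_x+\delta\bar v$ in every coordinate. Coordinate $x$ reads $M_{xz}\le\delta\bar M_x$. Fixing one such $x$ completes the proof.
\end{proof}

\paragraph{The distribution.} Let $K$ be the least integer greater than $64(1728/\gamma)^{2(m+1)}$, and let $p=\min\{1,I_0/(3\log K)\}$. Then $\log K=O(m\log(1/\gamma))$, so $p$ has the stated size. Also $p\ge1/K$.

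With probability $1-p$, set $X=Z=0$. Otherwise draw $X$ uniformly from $[K]$, and let $Z$ equal $X$ with probability $1-\gamma$ and be a fresh uniform draw from $[K]$ with probability $\gamma$. The entropy of $Z$ satisfies
\begin{equation}\label{eq:entropy}
 I\le H(Z)\le p\log(K/p)+p\le3p\log K\le I_0 .
\end{equation}

\paragraph{Few points retrieve themselves.} Let $f=\eta^\top\psi$ have $L_\infty(f)\le0$, and write $\pi(z\mid x)=\Pr[\hat Z=z\mid X=x]$. Call $x\in[K]$ \emph{sharp} if $\pi(x\mid x)\ge1/2$. We claim that at most $K/2$ points are sharp. Suppose not. For sharp $x$ and $z\in[K]$, let
\[
 M_{xz}=f(x,x)-f(x,z)=\log\frac{\pi(x\mid x)}{\pi(z\mid x)} .
\]
This matrix is nonnegative, has zero diagonal and rank at most $m+1$, and satisfies $\sum_ze^{-M_{xz}}\le2$.

Each pair in $[K]^2$ has probability at least $p\gamma/K^2$, and $\log\pi(z\mid x)\le-M_{xz}$ for sharp $x$. Therefore
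\[
 0\le-L_\infty(f)=H(Z)+\EE\log\pi(Z\mid X)\le3p\log K-\frac{p\gamma}K\sum_{x\text{ sharp}}\bar M_x .
\]
So at most $K/8$ sharp points have $\bar M_x>24\gamma^{-1}\log K$. Let $S$ consist of the other sharp points, so that $|S|\ge3K/8$. Lemma~\ref{lem:cone} with $\delta=\gamma/48$ gives a row with at least $(K/4)(\gamma/1728)^{m+1}$ entries of size at most $\frac12\log K$. Since $\sum_ze^{-M_{xz}}\le2$, a row has at most $2\sqrt K$ such entries. Hence $K\le64(1728/\gamma)^{2(m+1)}$, contrary to the choice of $K$.

\paragraph{The label.} Let $\sigma(0),\dots,\sigma(K)$ be independent uniform signs, and put $Y=\sigma(Z)$. For every choice of signs, $\veps_Z=0$ and $\veps_X\le\EE[(\sigma(Z)-\sigma(X))^2]\le4\gamma p$. If $x\in[K]$ is not sharp, the term $z=x$ gives
\[
 \EE_\sigma[(\mu(x)-\hat\mu(x))^2]=\sum_z\big(p_{Z\mid X}(z\mid x)-\pi(z\mid x)\big)^2\ge\Big(\frac34-\frac12\Big)^2=\frac1{16}.
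\]
These points have total probability at least $p/2$. So some choice of signs has error at least $p/32$. \qed

\subsection{Proof of Theorem~\ref{thm:clip}}

Give each class an independent uniform sign $\sigma$, and put $a(x)=\sigma(c(x))$ and $b(z)=\sigma(c(z))$. Write $u=\eta(x)$, $v=\psi(z)$, $s=u^\top v$, and $\Pi_u=\Id-uu^\top$. For each $1\le i\le m$, consider
\[
 u_t=\frac{u+t\,a\,e_i}{\|u+t\,a\,e_i\|},\qquad v_t=\frac{v+t\,b\,e_i}{\|v+t\,b\,e_i\|}.
\]
Tied encoders remain tied along this curve. Since $a^2=1$, expansion gives $\dot u=a\Pi_ue_i$ and $\ddot u=-2u_ie_i+(3u_i^2-1)u$. The vectors $\ddot u$ sum over $i$ to $-(m-1)u$, and likewise for $v$. Using $\operatorname{tr}(\Pi_u\Pi_v)=m-2+s^2$, we get
\[
 \sum_i\ddot s_i=2(m-1)(ab-s)-2ab(1-s^2).
\]
The first derivatives $\dot s_i$ are the coordinates of $\xi=a\Pi_uv+b\Pi_vu$, and
\[
 \|\xi\|^2=2(1-s^2)(1-abs)\le2\max_{0\le y\le1}(1-y^2)(1+y)=\frac{64}{27}.
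\]

Let $V=\sum_i\EE\var(\dot s_i(\hat X,\hat Z)\mid\Bcal)$. The score is $f=s/\tau$, so the $m$ second-order conditions add up to $D(\sum_i\ddot s_i)\le V/\tau$. Now average over the signs. The average of $ab$ is $J=\mathbf 1\{c(x)=c(z)\}$, so
\begin{equation}\label{eq:master}
 D(J)\ \le\ \tau D(f)+\frac{D(J(1-s^2))+\EE_\sigma V/(2\tau)}{m-1}.
\end{equation}
The left side equals $\Pr[c(\hat X)\ne c(\hat Z)]-\Pr[c(X)\ne c(Z)]$. We have $D(f)\le-L_N^{\sym}(f)\le I$, $D(J(1-s^2))\le1$, and $V/2\le32/27<1.2$. This proves \eqref{eq:clip1}.

For finite $N$, the retrieved pair equals the true pair outside the event $\miss$. Hence $D(h)=q\,\EE[h(X,Z)-h(\hat X,\hat Z)\mid\miss]$ for every $h$, and in particular $D(J(1-s^2))\le q$. Since $\xi(X,Z)$ is determined by $\Bcal$,
\[
 V\le\EE\|\xi(\hat X,\hat Z)-\xi(X,Z)\|^2\le\frac{256}{27}q<10q .
\]
Let $\hat\jmath$ be the retrieved index. By Jensen's inequality,
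\[
 \frac{D(f)}q=\EE\Big[\log\frac{\pi_1}{\pi_{\hat\jmath}}\,\Big|\,\miss\Big]\le\log\Big(\frac1q\,\EE\sum_{j\ge2}\pi_j\frac{\pi_1}{\pi_j}\Big)\le\log\frac Nq .
\]
Dividing \eqref{eq:master} by $q$ proves \eqref{eq:clip2}. Finally, stationarity in $\tau$ means that $D(f)=0$, by Lemma~\ref{lem:basic}(i). \qed

\subsection{Proof of Proposition~\ref{prop:window}}

\paragraph{Part (a).} Draw $(i,j)\in[m]^2$ from the law $\nu(i,j)\propto\exp(-\mathbf 1\{i=j\}/\tau)$, and draw an independent uniform sign $y$. Let $X=(i,y)$ and $Z=(j,y)$, and label each point by its sign. The marginals of $\nu$ are uniform, $\nu(j\mid i)\le1/(m-1)$ always, and $\nu(j\mid i)\ge1/m$ for $j\ne i$. So $I\le\log2+\log\frac m{m-1}\le\log4$.

Take $\eta(i,y)=e_i$ and $\psi(j,y')=-e_j$. In the retrieved pair, $(i,j)$ has law $\nu$, and the two signs are independent of it and of each other. The labels therefore disagree with probability $1/2$.

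It remains to prove local minimality. Nearby encoders are the normalizations of
\[
 e_i+A_i^0+yA_i\qquad\text{and}\qquad-e_j+B_j^0+y'B_j,
\]
where $A_i^0,A_i\perp e_i$ and $B_j^0,B_j\perp e_j$. Write the loss as $\mathcal L(\theta^0,\theta)$, with $\theta^0=(A^0,B^0)$ and $\theta=(A,B)$. This function is smooth. It is even in $\theta$, because flipping both signs preserves the distribution. When $\theta=0$ the score depends only on $(i,j)$, so $\mathcal L(\theta^0,0)\ge-I(i;j)$ by \eqref{eq:mi}. Equality holds at $\theta^0=0$, where the score is the log density ratio of $\nu$ up to a constant.

Along the curve $(0,t\theta)$, the inner product $s$ has derivatives
\[
 \dot s=-yA_{ij}+y'B_{ji},\qquad\ddot s=2yy'A_i^\top B_j-s(\|A_i\|^2+\|B_j\|^2),
\]
where $A_{ij}=A_i^\top e_j$ and $B_{ji}=B_j^\top e_i$. Put $E=\EE_\nu[\|A_i\|^2+\|B_j\|^2]$. Then $D(\ddot s)=2\EE_\nu[A_i^\top B_j]\le E$. When $X$ is kept, the independent sign $y'$ makes the expected conditional variance of $\dot s$ at least $\EE_\nu[B_{ji}^2]$. When $Z$ is kept, it is at least $\EE_\nu[A_{ij}^2]$. Since $A_{ii}=B_{jj}=0$, the average of these two quantities is at least $E/(2m)$. By Lemma~\ref{lem:basic}(i), the second derivative of the loss is at least
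\[
 \Big(\frac1{2m\tau^2}-\frac1\tau\Big)E,
\]
which is positive for $\theta\ne0$.

By continuity, the Hessian in $\theta$ is positive definite on a product of small balls around $(0,0)$. There $\mathcal L$ is convex and even in $\theta$, so $\mathcal L(\theta^0,\theta)\ge\mathcal L(\theta^0,0)\ge\mathcal L(0,0)$.

\paragraph{Part (b).} Let $K=\lceil2e^{2/\tau}\rceil$ and $p=\min\{1,I_0/(3\log K)\}$. Then $p\ge1/K$ and $3\log K\le10/\tau$. Let $X=Z$ equal $0$ with probability $1-p$ and be uniform on $[K]$ otherwise. As in \eqref{eq:entropy}, $I\le I_0$. Give every point its own class. Scores lie in $[-1/\tau,1/\tau]$, so a point of $[K]$ retrieves itself with probability at most $e^{2/\tau}/K\le1/2$. The labels thus disagree with probability at least $p/2$. \qed

\subsection{Proof of Theorem~\ref{thm:error}}

We erase a random direction from both encoders and store the residual there. Assume $I<\infty$. Fix $b$ with values in $\{-1,1\}$, and put
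\[
 f=\eta^\top\psi,\qquad r=r_b,\qquad\rho=\EE[r(X)^2],\qquad P=\frac1{2m}\EE\|\eta(X)\|^2,\qquad h=\frac12rb .
\]
Let $v$ be uniform on the unit sphere of $\RR^m$, let $\Pi_v=\Id-vv^\top$, and let $\beta=\sqrt{1-1/m}$. Define
\[
 \eta_v=\frac1\beta\Pi_v\eta+\frac{\sqrt m}2\,r\,v,\qquad\psi_v=\beta\,\Pi_v\psi+\frac b{\sqrt m}\,v .
\]
Then $\|\psi_v\|^2\le\beta^2+1/m=1$, so the pair is feasible. Its penalty has mean $P+\rho/8$ over $v$. Its score is $f_v=f-(v^\top\eta)(v^\top\psi)+h$.

To bound the loss, write $L_N(f)=\EE[\ell_X(f)]$, where $\ell_x$ is the loss conditioned on $X=x$. It is a convex function of $f(x,\cdot)$. Fix $x$, write $\eta(x)=\|\eta(x)\|u$ for a unit vector $u$, and decompose $v=\omega u+\sqrt{1-\omega^2}\,\vartheta$. Here $\vartheta$ is uniform on the unit sphere of $u^\perp$ and independent of $\omega$. Then
\[
 f_v(x,z)=(1-\omega^2)f(x,z)+h(x,z)+\zeta(z),\qquad\zeta(z)=-\|\eta(x)\|\,\omega\sqrt{1-\omega^2}\;\vartheta^\top\psi(z).
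\]
The even moments of a coordinate of $\vartheta$ are at most those of a centered Gaussian with variance $1/(m-1)$, and the odd moments vanish. So, for every $z$,
\[
 \EE[\zeta(z)\mid\omega]=0,\qquad\EE[e^{\zeta(z)}\mid\omega]\le\exp\Big(\frac{\|\eta(x)\|^2\omega^2(1-\omega^2)}{2(m-1)}\Big).
\]
Use Jensen's inequality to move the expectation over $\vartheta$ inside the logarithm in $\ell_x$. Then use convexity, with $(1-\omega^2)f+h=(1-\omega^2)(f+h)+\omega^2h$. This gives
\[
 \EE[\ell_x(f_v)\mid\omega]\le(1-\omega^2)\,\ell_x(f+h)+\omega^2\ell_x(h)+\frac{\|\eta(x)\|^2\omega^2(1-\omega^2)}{2(m-1)} .
\]
Since $\EE[\omega^2]=\frac1m$ and $\EE[\omega^2(1-\omega^2)]=\frac{m-1}{m(m+2)}$, averaging over $\omega$ and $x$ yields
\[
 \EE_vL_N(f_v)\le\Big(1-\frac1m\Big)L_N(f+h)+\frac1mL_N(h)+\frac P{m+2}.
\]

Lemma~\ref{lem:basic}(iii) gives $L_N(f+h)\le L_N(f)-3\rho/8$. Applying the same part at the zero score, to $h$ and to $-h$, gives $L_N(h)+L_N(-h)\le\rho/4$. By \eqref{eq:mi}, it follows that $L_N(h)\le I+\rho/4$. Adding the penalty, we obtain
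\[
 \inf F\le\EE_vF(\eta_v,\psi_v)\le F(\eta,\psi)+\frac{I-L_N(f)}m+\frac P{m+2}-\Big(\frac14-\frac5{8m}\Big)\rho .
\]
Now $-L_N(f)\le I$. Also $\inf F\le0$, so $P=F(\eta,\psi)-L_N(f)\le\veps_{\opt}+I$. For $m\ge5$ we conclude that
\[
 \frac\rho8\le\veps_{\opt}+\frac{2I}m+\frac{\veps_{\opt}+I}{m+2}\le\frac87\veps_{\opt}+\frac{3I}m .
\]
Lemma~\ref{lem:basic}(iv) completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:excess}}

Let $n\ge2$ be a power of two. Let $H$ be the Kronecker product of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with a Hadamard matrix of order $n/2$. It has entries $\pm1$, zero row and column sums, and operator norm $\sqrt{2n}$. Draw $(i,j)\in[n]^2$ with probability $(1+H_{ij})/n^2$, draw an independent uniform sign $y$, and let $X=(i,y)$ and $Z=(j,y)$. Then $g^\star\in\{0,4\}$ and $I=\log4$.

Let $L^0_\infty$ be the loss for the distribution in which $i$ and $j$ are instead independent and uniform. That distribution has the same marginals and mutual information $\log2$. For $f=\eta^\top\psi$ with $\|\psi\|\le1$, inequality \eqref{eq:mi} and Cauchy--Schwarz give
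\[
 L_\infty(f)=L_\infty^0(f)-\EE_y\frac1{n^2}\sum_{i,j}H_{ij}\,\eta(i,y)^\top\psi(j,y)\ \ge\ -\log2-\sqrt{\frac2n\,\EE\|\eta(X)\|^2}.
\]
At a local minimizer, $\EE\|\eta(X)\|^2\le mI$ by \eqref{eq:first} and Lemma~\ref{lem:basic}(ii). Hence $L_\infty(f)+I\ge\log2-\sqrt{2mI/n}$, and it suffices to take $n$ large. \qed

\end{document}
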